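# Identifying Point Clouds in Half the Dimension via Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of distance-based networks for point clouds is measured by the $\ell$-dimensional Weisfeiler-Lehman ($\ell$-WL) test, whose cost is exponential in $\ell$. The best known guarantee is that $\ell=d-1$ identifies every point cloud in $\mathbb R^d$ up to isometry. This is optimal for $d=2,3$, and its optimality in higher dimensions has been open. We show that it is far from optimal: $\ell=d/2+O(\sqrt d)$ always suffices. We also show that $\ell=d-2$ suffices for every $d\ge6$. Both results allow point features and make no genericity assumption. The proofs treat the Gram matrix as a relative positional encoding and convert it into absolute coordinates, two dimensions at a time. The same bounds hold for graphs, with the rank of the adjacency matrix in place of $d$.

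## 1. Introduction

A network for point clouds becomes invariant under isometries if it sees only pairwise distances. Many such networks are bounded by, or simulate, a Weisfeiler-Lehman test on the distance matrix (Hordan et al., 2024). The test is *complete* in $\mathbb R^d$ if it separates all non-isometric clouds there. Since $\ell$-WL stores $n^\ell$ colors for $n$ points, one wants the least complete $\ell$.

**Upper bounds.** Delle Rose et al. (2023) proved that $(d-1)$-WL is complete in $\mathbb R^d$ for $d\ge2$. To our knowledge, this has not been improved in any dimension.

**Lower bounds.** 1-WL is incomplete in $\mathbb R^3$ (Pozdnyakov & Ceriotti, 2022), and 2-WL is incomplete in $\mathbb R^6$ (Delle Rose et al., 2023, extended version). The graphs of Cai et al. (1992) show that $\ell=\Omega(d)$ is necessary.

The known upper bound spends one reference point per coordinate. We ask whether this is necessary. Our method can be phrased in the language of the comparison by Black et al. (2024) of *relative positional encodings* (RPEs), which label pairs, with *absolute positional encodings* (APEs), which label points. They convert RPEs to APEs by equivariant maps. They also pass between distances, Gram matrices and spectral kernels by centering and polynomial interpolation. We use these last two tools as well. We compute coordinates relative to one marked point, subtract the resulting APE from the Gram matrix, and repeat.

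**Our contributions.**

(1) In Section 3, we prove that $\ell$-WL is complete in $\mathbb R^d$ for some $\ell\le d/2+O(\sqrt d)$.

(2) In Section 4.1, we prove that $(d-2)$-WL is complete for every $d\ge6$. We do not settle $d=4,5$, but we show that a counterexample there must have scalar covariance.

(3) In Section 4.2, we transfer these bounds to symmetric RPEs and graphs of low rank.

## 2. Point Clouds and Weisfeiler-Lehman Tests

We write $\Pi_U$ for orthogonal projection onto $U$, $M^\dagger$ for the pseudoinverse, and $\odot$ for the entrywise product.

### 2.1 The Test and the Pebble Game

A ***featured cloud*** is a finite set $X$ in which each $x$ has a vector $p(x)\in\mathbb R^d$ and a feature. Two clouds are ***isometric*** if some bijection preserves features and distances.

We use the folklore ***$\ell$-WL test***. For $\ell\ge 2$, an $\ell$-tuple $\mathbf x$ is first colored by its features, distances and equalities. The update is
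$$\chi^{t+1}(\mathbf x)=\Big(\chi^t(\mathbf x),\ \{\!\!\{(\chi^t(\mathbf x[y/1]),\dots,\chi^t(\mathbf x[y/\ell])):y\in X\}\!\!\}\Big),$$
where $\mathbf x[y/i]$ has $y$ in position $i$. Two clouds are distinguished if their color multisets differ in some round.

The ***bijective $k$-pebble game*** is played on two sets of equal size whose ordered pairs are labeled. In each round, Spoiler lifts one of $k$ pebble pairs, Duplicator names a bijection, and Spoiler places the pair on a point and its image. Duplicator wins if the pebbles always preserve labels and equality. We then write $X\equiv_kY$.

**Fact 1** (Cai et al., 1992; Hella, 1996). *$\ell$-WL fails to distinguish $X$ and $Y$ iff $X\equiv_{\ell+1}Y$, iff they satisfy the same sentences of first-order logic with counting and $\ell+1$ variables.*

### 2.2 Properties of Indistinguishable Clouds

We will shrink a hypothetical counterexample step by step. Call a point ***live*** if its vector is nonzero, and ***dead*** otherwise.

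**Definition 2.1.** A ***state*** with $k$ pebbles and dimension $D$ consists of finite sets $X,Y$, each with vectors spanning a $D$-dimensional space and with labels on ordered pairs. The label of $(x,x)$ is the feature of $x$. We require:

1. labels determine inner products, by the same rule in $X$ and $Y$;
2. $X\equiv_kY$;
3. there is no ***congruence***, meaning a bijection $X\to Y$ that preserves features and inner products;
4. distinct live points of $X$ differ in feature or in vector.

**Lemma 2.2.** *If $\ell\ge2$ and $\ell$-WL is incomplete in $\mathbb R^d$, then there is a state with $\ell+1$ pebbles and dimension at most $d$.*

See Appendix A.1 for the proof.

**Types.** Let $k\ge3$. Two pairs have the same ***type*** $\operatorname{tp}$ if Duplicator wins from the position that matches them. We always replace labels by types, which preserves Definition 2.1. A ***fiber*** is a class of points with the same feature.

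Each type occurs equally often in $X$ and $Y$. The type of $(x,y)$ determines the type of $(y,x)$, the fibers of $x$ and $y$, and, using a third pebble, the multiset
$$\{\!\!\{(\operatorname{tp}(x,z),\operatorname{tp}(z,y)):z\in X\}\!\!\}.\tag{1}$$

**Visibility.** A matrix, relation or subset of $X$ is ***visible*** if it depends only on types. Visible matrices form a coherent algebra (Higman, 1987): they are closed under sums, products, transposes and entrywise functions. Each has a counterpart on $Y$, and this correspondence preserves those operations and the trace. By polynomial interpolation, as in Black et al. (2024), any spectral function of a symmetric visible matrix is visible.

Let $V$ be the span of the vectors of $X$, let $P$ have these vectors as columns, and let $G=P^TP$. Since $\dim V=\operatorname{tr}(GG^\dagger)$, equality of the two dimensions in Definition 2.1 is automatic when $k\ge3$.

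The operators $PMP^T$ with $M$ visible form an algebra on $V$ with identity $PG^\dagger P^T$. A subspace is ***visible*** if its projection lies in this algebra. Eigenspaces of symmetric members are visible, by interpolation. So are orthogonal complements of visible subspaces and spans of visible sets.

## 3. Comparison of WL Dimension and Euclidean Dimension

We introduce two ways to shrink a state, describe when neither is efficient, and then state the main result. The lemmas are proved in Appendices A.2 and A.3.

### 3.1 Mapping RPEs to APEs

For $x\in X$, define
$$W(x)=\Big\{\sum_yM(y,x)\,p(y):M\text{ visible}\Big\}.$$
This subspace contains $p(x)$, and it contains $\Pi_Up(x)$ for every visible subspace $U$. Once $x$ is marked, coordinates in $W(x)$ form an APE.

**Lemma 3.1** (Pinning). *Let $k\ge3$, and let $x\in X$ and $x'\in Y$ have the same feature. Project the vectors of $X$ onto $W(x)^\perp$, and relabel $(y,z)$ by $(\operatorname{tp}(y,z),\operatorname{tp}(y,x),\operatorname{tp}(z,x))$. Do the same in $Y$ with $x'$. The result is a state with $k-1$ pebbles and dimension $D-\dim W(x)$. The new feature of $y$ determines $\Pi_{W(x)}p(y)$.*

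We call $\dim W(x)$ the ***gain*** of pinning $x$. A similar dimension count underlies the bounds of Evdokimov & Ponomarenko (1999) on bases of primitive coherent configurations.

**Lemma 3.2** (Splitting). *Let $k\ge3$. Suppose $X$ is the disjoint union of two visible, mutually orthogonal sets, each containing a live point. For one of these sets, replacing its vectors and those of its counterpart by zero gives a state with $k$ pebbles and smaller dimension.*

Pinning reduces the theorem of Delle Rose et al. (2023) to their planar argument, and gives the following version with features.

**Lemma 3.3.** *No state has $k\ge\max(D,2)$.*

A state with $k\ge3$ and $D\ge2$ is ***stuck*** if it has no split and every pin has gain at most one.

**Lemma 3.4.** *In a stuck state:*

*(a) Every symmetric operator $PMP^T$ with $M$ visible is scalar. In particular, a visible set spans $0$ or $V$, and $\sum_{x\in F}p(x)p(x)^T$ is scalar for each fiber $F$.*

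*(b) The vectors of each fiber sum to zero.*

*(c) If $x$ is live and $M$ is visible, then $\sum_yM(y,x)p(y)=\beta p(x)$, where $\beta$ depends only on $M$ and the fiber of $x$.*

The last lemma excludes highly symmetric configurations.

**Lemma 3.5.** *No state with $k\ge3$ has points $x_1,\dots,x_m\in X$ and $x'_1,\dots,x'_m\in Y$ such that $\operatorname{tp}(x_i,x_j)=\operatorname{tp}(x'_i,x'_j)$ for all $i,j$ and every vector of $X$ lies in the span of two of the $p(x_i)$.*

### 3.2 Main Result: Half the Dimension Suffices

**Theorem 3.6.** *Every state satisfies $k\le D/2+O(\sqrt D+1)$. Hence $\ell$-WL is complete for featured clouds in $\mathbb R^d$ for some $\ell\le d/2+O(\sqrt d)$.*

Outside stuck states, each pebble removes at least two dimensions. This resembles the accounting behind the bound of about $n/2$ for $n$-vertex graphs (Pikhurko et al., 2006). For clouds, however, stuck states can be complicated, and the number of points is not bounded in terms of $d$.

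We use each inefficient pin to pass to the nearest neighbors of a point. After $O(\sqrt d)$ such steps, a packing bound leaves only polynomially many low-dimensional blocks. Another $O(\log d)$ steps lead to a regular simplex or an orthogonal decomposition, where a counting argument finds long runs of efficient pins. The proof is in Appendices A.4–A.6.

**Restrictions and Implications.** Linear growth is necessary. A graph with $n$ vertices and adjacency matrix $A$ is encoded by the cloud in $\mathbb R^n$ with Gram matrix $nI+A$. Cai et al. (1992) give non-isomorphic graphs on $O(\ell)$ vertices that $\ell$-WL does not distinguish. Note also that we run the test until it stabilizes, whereas Delle Rose et al. use three rounds.

## 4. Low Dimensions and Low-Rank Encodings

### 4.1 The $(d-2)$-WL Test

Theorem 3.6 improves on $d-1$ only for large $d$. A direct study of stuck states gives a small threshold.

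**Theorem 4.1.** *No state has $k\ge\max(D-1,5)$. Hence $(d-2)$-WL is complete for featured clouds in $\mathbb R^d$ for every $d\ge6$.*

**Proposition 4.2.** *Let $d\in\{4,5\}$. If $(d-2)$-WL fails to distinguish two non-isometric clouds in $\mathbb R^d$, then both have scalar covariance matrices.*

Both are proved in Appendix B.1.

### 4.2 Symmetric RPEs and Graphs

**Corollary 4.3.** *A real symmetric matrix of rank $r$ with node features is determined up to a permutation of the nodes by $\ell$-WL for some $\ell\le r/2+O(\sqrt r+1)$. If $r\ge6$, then $\ell=r-2$ also suffices.*

This applies to truncated spectral kernels and to adjacency matrices. Constants below $1/2$ are known in terms of the number of vertices (Schneider & Schweitzer, 2024), but the rank can be much smaller than that number. The proof is in Appendix B.2.

## 5. Conclusion and Open Questions

Identifying point clouds does not require one WL dimension per coordinate. About half as many suffice, and $d-1$ is never optimal for $d\ge6$. It remains open whether 2-WL is complete in $\mathbb R^4$ and whether 3-WL is complete in $\mathbb R^5$. The best constant in Theorem 3.6, and the number of rounds needed to attain it, are also open.

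## A. Details from Sections 2 and 3

### A.1 From Distances to States: Proof of Lemma 2.2

Take two non-isometric, indistinguishable clouds on $n$ points and center them. As in Black et al. (2024) and Delle Rose et al. (2023),
$$\|p(x)\|^2=\frac1n\sum_y\|p(x)-p(y)\|^2-\frac1{2n^2}\sum_{y,z}\|p(y)-p(z)\|^2 .$$
Winning positions therefore preserve norms and inner products, so we may add these to the labels.

Next, merge points with equal feature and vector, and record the multiplicity in the feature. Multiplicity is definable with two variables. Counting $t$ merged points of multiplicity $\mu$ amounts to counting $t\mu$ original points of that multiplicity. Thus sentences about merged clouds translate without extra variables, and Fact 1 shows that equivalence is preserved. A congruence of the merged clouds would give an isometry of the original ones. ∎

### A.2 Pins and Splits: Proofs of Lemmas 3.1–3.3

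*Proof of Lemma 3.1.* Choose visible matrices $M_i$ such that the vectors $PM_ie_x$ form an orthonormal basis of $W(x)$. The inner product of $PMe_x$ and $PNe_x$ is $(M^TGN)(x,x)$. Hence the counterparts of the $M_i$ give an orthonormal basis of $W(x')$.

The coordinates of $p(y)$ in this basis are $(GM_i)(y,x)$. They depend only on $\operatorname{tp}(y,x)$, by the same rule in both clouds. So the new features determine the removed components, and the new labels determine the new inner products. It follows that a congruence of the new clouds is one of the old clouds, and that condition 4 persists. Duplicator wins with $k-1$ pebbles by leaving one pair on $x,x'$. ∎

*Proof of Lemma 3.2.* Both choices satisfy conditions 1, 2 and 4. If both admitted congruences, these would preserve fibers, and hence the two parts. Using each on the part whose vectors it retains would give a congruence of the original clouds. ∎

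Visible matrices stay visible after either move. We will also use the following consequence of Lemma 3.1.

**Fact 2.** *Suppose a sequence of pins removes a subspace $W$ in total. Then $\Pi_Wp$ is constant on each final fiber. A point $y$ that dies during the sequence is a final fiber by itself, by condition 4. Hence $R(y)=\{z:(y,z)\in R\}$ is then a visible set for every visible relation $R$.*

*Proof of Lemma 3.3.* Pinning live points reduces to $D\le2$ and $k\ge2$. If $x,x'$ are matched in a winning position, the multisets of features and inner products with $x$ and $x'$ agree. This gives a congruence when $D\le1$.

For $D=2$, we use the reflection argument of Delle Rose et al. (2023). Choose $x,y$ forming the least angle in $(0,\pi)$, and match them with $x',y'$ in a winning position. Identify the two planes so that the matched vectors coincide. Both clouds have the same set of angles, so neither meets the open cone between $p(x)$ and $p(y)$.

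Fix a feature, and let $\mu(v)$ be its multiplicity at $v$ in $X$ minus that in $Y$. By the equality of multisets above, $\mu$ changes sign under reflection in either boundary line of the cone. It therefore vanishes on the closed cone. The images of this cone under repeated reflections cover the plane, so $\mu=0$. This gives a congruence. ∎

### A.3 Stuck States: Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Suppose $U$ is a nonzero proper visible subspace. If some $p(x)$ has nonzero components in both $U$ and $U^\perp$, then $\dim W(x)\ge2$. Otherwise the live points in $U$ give a split, since $P^T\Pi_UP$ is visible. So no such $U$ exists, which proves (a).

If $s$ is the sum of a fiber, then $ss^T$ is scalar by (a), so $s=0$. For (c), we have $W(x)=\mathbb Rp(x)$ and $\beta=(GM)(x,x)/G(x,x)$. ∎

*Proof of Lemma 3.5.* There is a linear isometry $g$ with $gp(x_i)=p(x'_i)$ for all $i$. Let $v\in\operatorname{span}(p(x_i),p(x_j))$. A vector equals $v$ exactly when it has the same norm and the same inner products with these two vectors. By (1), each feature occurs as often at $v$ in $X$ as at $gv$ in $Y$. As $|X|=|Y|$, this gives a congruence. ∎

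### A.4 Phases and Block Systems

The ***potential*** of a state is $\Phi=2k-D$. Splits increase it, and pins of gain at least two do not decrease it. Call these two kinds of move ***free***. Theorem 3.6 will follow from the next statement.

**Proposition A.1.** *Let $d\ge25$ be real and let $L(d)=3\sqrt d+3\log_2d+6$. From a state with $D\le d$ and $\Phi\ge L(d)+7$, one can reach a state with $D\le d/2$ while losing at most $L(d)$ in potential.*

Fix such a $d$ and put $K=\sqrt d/2$. We stop as soon as $D\le d/2$. Until then,
$$2K^2<D,\qquad 4K+1<D.\tag{2}$$
Our count of losses keeps $\Phi\ge6$ throughout, so $k\ge D/2+3$.

First make free moves until the state is stuck. A ***phase*** starts at a stuck state with an ***opening***: a nonempty sequence of pins whose first $j$ members have total gain at least $2j-1$, for each $j$. It continues with free moves until the state is stuck again or we stop. At every moment of a phase, its loss in potential is at most one.

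A phase is ***costly*** if it loses potential, removes at most $K$ dimensions, and ends with $D>d/2$. A costly phase contains no split and ends in a stuck state. At most $\sqrt d+1$ other phases lose potential. It remains to bound the number of costly phases.

**Definition A.2.** A ***block system*** is a live fiber $N$ with a visible equivalence relation whose classes, the ***blocks***, each span at most $K$ dimensions. It is ***maximal*** if no coarser block system on $N$ exists. We write $n=|N|$, and $U_1,\dots,U_m$ for the spans of the blocks.

The classes of any visible equivalence relation on a fiber have equal sizes. They also span equal dimensions. Indeed, let $E$ be the indicator matrix of the relation. The visible projection $(E\odot G)^\dagger(E\odot G)$ has constant diagonal on the fiber, and its trace over a class is the dimension of that class.

Write $u=\dim U_i$. In a stuck state, Lemma 3.4(a) gives
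$$\sum_i\Pi_{U_i}=P(E\odot G)^\dagger P^T=\frac{mu}{D}I.\tag{3}$$

We carry one block system from phase to phase. Since $N$ spans $V$ and every move is a projection, some point of $N$ is live at the next stuck state. We choose a live fiber $N'\subseteq N$, restrict the equivalence relation, and coarsen it until it is maximal. Neither $m$ nor $n$ increases.

**Lemma A.3.** *Consider a maximal block system at the start of a costly phase that removes the subspace $W$.*

*(a) Each block ends entirely live or entirely dead.*

*(b) Suppose the phase pins a point of $N$. Let $R$ be a nonempty relation on $N$, visible at the start, that joins only distinct blocks. Then some final live fiber lies in $R(y)$ for some $y\in N$.*

*(c) Suppose $z\in N$ ends live and $\Pi_Wp(z)\ne0$. Then its final fiber $N'$ has at most $m$ points or meets at most $m/2$ blocks.*

*Proof.* (a) By Fact 2, the block of a dead point is a visible set at the end. It spans at most $K<d/2$ dimensions, so it spans $0$ by Lemma 3.4(a).

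(b) By Fact 2, it suffices to find a dead $y\in N$ with a live point in $R(y)$. Suppose there is none. All in-degrees and out-degrees of $R$ are equal, so no edge of $R$ enters the dead set either. By (a), the dead set is a union of classes of the equivalence relation generated by $R$ and the blocks.

This relation is visible at the start, being the support of a power of a visible matrix. The dead set is nonempty, and its initial vectors lie in $W$. So one class, and hence every class, spans at most $K$ dimensions. This contradicts maximality.

(c) Apply Lemma 3.4(c), in the final state, to sums over the intersections of $N'$ with the blocks. If $\beta\ne0$, the points of one intersection have equal final vectors. By condition 4, $|N'|\le m$.

If $\beta=0$, the initial vectors of each nonempty intersection have mean $\Pi_Wp(z)$, by Fact 2. This nonzero vector lies in $U_i$ for every block that $N'$ meets. By (3), there are at most $mu/D\le m/2$ such blocks. ∎

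### A.5 Uniform Block Systems

A block system is ***uniform*** if every visible function of ordered pairs of distinct blocks is constant. Here a function of blocks is viewed as a matrix on $N\times N$.

**Lemma A.4.** *If a stuck state has a uniform block system with singleton blocks, then some opening gives a phase that is not costly.*

*Proof.* All pairs of distinct points of $N$ have one type. By Lemma 3.4, $N$ is a centered regular simplex $v_1,\dots,v_{D+1}$.

For live $z$, the function $i\mapsto\langle p(z),v_i\rangle$ is not constant. Let $S(z)$ be a smallest level set, using the same level throughout the fiber of $z$. By Lemma 3.4(c), $p(z)$ is a multiple of the nonzero vector $\sum_{i\in S(z)}v_i$. By Lemma 3.5, some fiber $C$ has $s=|S(z)|\ge3$. Also $s\le(D+1)/2$.

We pin points of $C$, starting with any one. Let $I$ be the union of their sets $S(z)$. Membership in these sets partitions the vertices into *cells*. The sum of each cell lies in the removed subspace, so the total gain is at least the number of cells minus one.

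Suppose $|I|\le K$ and two indices $i,i'\in I$ share a cell. Choose $z\in C$ at random subject to $i\in S(z)$. By uniformity, each other index lies in $S(z)$ with probability $(s-1)/D<1/2$.

If $S(z)$ has at most one element outside $I$, it has at least $s-2\ge(s-1)/2$ elements in $I\setminus\{i\}$. By Markov's inequality, this has probability at most $2K/D<1/2$. So some $S(z)$ contains $i$, omits $i'$, and has at least two elements outside $I$. Pin this $z$. It splits the cell of $i$. It also splits the complement of $I$, since $s+K<D+1$.

After $t$ pins there are at least $2t$ cells, so the opening is valid, and $|I|\ge2t+1$. The process ends in one of two ways.

- All cells in $I$ are singletons. Then the total gain is at least $2t+1$, and the phase loses no potential.
- $|I|>K$. Then $I$ is a visible set whose initial span has dimension $|I|\le K+(D+1)/2<D-K$, by (2). After a costly phase its span would be nonzero and proper, contradicting Lemma 3.4(a). ∎

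**Lemma A.5.** *Suppose a stuck state has a maximal uniform block system whose blocks are not singletons. Then there is an opening such that, if the phase is costly, the hypothesis of Lemma A.3(c) holds for some $z$.*

*Proof.* By uniformity, either no two $U_i$ are orthogonal or all are. In the first case, pin a point of the first block. In a costly phase $U_1\subseteq W$, by Lemma A.3(a). A surviving block then has a point that is not orthogonal to $W$, as required.

Now let $V=\bigoplus U_i$ be an orthogonal sum. The *support* of $z$ is $\{i:\Pi_{U_i}p(z)\ne0\}$. By Lemma 3.4(a), $\Pi_{U_i}$ is a fixed multiple of the sum of $p(y)p(y)^T$ over block $i$. So $\|\Pi_{U_i}p(z)\|^2$ is a visible function of $(z,y)$ for $y$ in block $i$. The support size $s$ is therefore constant on fibers, and $Y$ has a corresponding decomposition.

*Some fiber has $u(s-1)\ge2$.* Otherwise one of two cases holds.

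First, suppose all supports have size at most one. Let $X_i$ and $Y_i$ be the live points in the $i$th summands, with the summands of $Y$ in any order. Resting one pebble pair on the two $i$th blocks shows $X_i\equiv_{k-1}Y_i$. As $k-1\ge\max(u,2)$, Lemma 3.3 makes them congruent. Matching dead points by feature gives a congruence $X\to Y$, a contradiction.

Second, suppose $u=1$ and all supports have size at most two. Up to scale, $N=\{\pm e_1,\dots,\pm e_D\}$. Fix $x\in N$. By Lemma 3.4(c), the points of $N$ orthogonal to $x$ with a given type relative to $x$ sum to zero. They are thus closed under negation. So the type of an orthogonal pair depends only on its blocks, and it is constant by uniformity. This contradicts Lemma 3.5.

*Finding a good pin.* Fix a fiber $C$ with $u(s-1)\ge2$, and let $\alpha>0$ be the scalar $\sum_{z\in C}p(z)p(z)^T$. For $i\ne j$, let $w_{ij}$ be the sum of $\|\Pi_{U_i}p(z)\|^2$ over those $z\in C$ whose support contains $j$. We have $\sum_{j\ne i}w_{ij}=(s-1)\alpha u$, so uniformity gives
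$$w_{ij}=\frac{(s-1)\alpha u}{m-1}.$$

Let $T=\bigoplus_{i\in I}U_i$, where $\tau=|I|$ and $\tau u\le K$. Call $z\in C$ *bad* if its support meets $I$ and adds at most one dimension to $T$. The support of a bad point has at least $1+(s-1)/2$ elements in $I$. Therefore, by (2),
$$\sum_{z\text{ bad}}\|\Pi_Tp(z)\|^2\le\frac2{s-1}\sum_{\substack{i,j\in I\\ i\ne j}}w_{ij}=\frac{2\alpha u\,\tau(\tau-1)}{m-1}\le\frac{2\alpha K^2}{D}<\alpha .$$
For a unit vector $w\in T$, we have $\sum_{z\in C}\langle p(z),w\rangle^2=\alpha$. Hence some $z\in C$ is not orthogonal to $w$ and has a support that adds at least two dimensions to $T$.

*The opening.* Pin any point of $C$. Let $I$ be the union of the supports of the pinned points, and let $W$ be the subspace removed so far. Initially $W\subsetneq T$.

While $\dim T\le K$, choose a unit vector $w\in T\cap W^\perp$ and pin a point $z$ as above. Just before this pin, $T\cap W^\perp$ is visible, being the span of the blocks in $I$. The current vector of $z$ has nonzero components in it and in $T^\perp$, so the gain is at least two.

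If the gain exceeds two, end the opening; the phase loses no potential. Otherwise these two components span $W(z)$ and lie in the enlarged $T$. Since $T$ grows by at least two dimensions, $W\subsetneq T$ persists.

Suppose the opening ends with $\dim T>K$ and the phase is costly. Then some block $i\in I$ survives. The space $U_i$ is not orthogonal to all the pinned vectors, and these lie in $W$. So some point of this block has a nonzero component in $W$. ∎

### A.6 Counting Costly Phases: Proof of Theorem 3.6

We need an instance of the linear programming method of Delsarte et al. (1977).

**Lemma A.6.** *If $m$ unit vectors in dimension at most $d$ have pairwise inner products at most $a=1/(2\sqrt d)$, then $m\le4d^{3/2}$.*

*Proof.* Let $t_{ij}$ be the inner products and let $f(t)=(t-a)(t+2a)^2=t^3+3at^2-4a^3$. We have $\sum t_{ij}^3\ge0$ and $\sum t_{ij}^2\ge m^2/d$. So
$$m^2d^{-3/2}\le\sum_{i,j}f(t_{ij})\le mf(1)\le4m.\qquad∎$$

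*Proof of Proposition A.1.* Choose a maximal block system at the first stuck state. One exists because $K\ge1$.

**Stage 1: nearest neighbors.** We maintain auxiliary unit vectors $q(z)$, for $z\in N$, whose Gram matrix is visible. Initially $q=p/\|p\|$. Let $\lambda$ be their largest inner product across distinct blocks. Condition 4 gives $\lambda<1$. Restricting or coarsening the system does not increase $\lambda$.

While $\lambda>1/(2\sqrt d)$, open a phase by pinning a point of $N$. If it is costly, apply Lemma A.3(b) to the relation $R$ of pairs in distinct blocks that attain $\lambda$. Pass to the fiber $N'\subseteq R(y)$, and replace $q(z)$ by
$$\frac{q(z)-\lambda q(y)}{\sqrt{1-\lambda^2}}.$$
The new Gram matrix is visible. Its entries across distinct blocks are at most
$$\frac{\lambda-\lambda^2}{1-\lambda^2}=\frac{\lambda}{1+\lambda}.$$
So the stage ends or $1/\lambda$ grows by at least one. The stage has at most $2\sqrt d$ costly phases. Afterwards $m\le4d^{3/2}$, by Lemma A.6 applied to one point from each block.

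**Stage 2: halving.** At each later stuck state, one of three cases holds.

- The system is not uniform. A smallest level set of a nonconstant visible function gives a relation $R$ on distinct blocks such that each $R(y)$ meets at most $m/2$ blocks. Pin a point of $N$. If the phase is costly, Lemma A.3(b) lets us halve $m$.
- The system is uniform with singleton blocks. By Lemma A.4, we can avoid a costly phase.
- The system is uniform with larger blocks. Use Lemma A.5. If the phase is costly, Lemma A.3(c) lets us halve $m$ or pass to a fiber with at most $m\le n/2$ points.

The number $m$ is halved at most $\log_2(4d^{3/2})$ times. After the last outcome first occurs, $n\le4d^{3/2}$, and each further occurrence halves $n$. So Stage 2 has at most $3\log_2d+5$ costly phases. Adding Stage 1 and the other $\sqrt d+1$ phases, the total loss is at most $L(d)$. ∎

*Proof of Theorem 3.6.* Suppose a state has
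$$2k-D\ge50+\sum_{j\ge0:\ D/2^j\ge25}L(D/2^j).$$
Repeated use of Proposition A.1 gives a state of dimension below $25$ with at least $25$ pebbles. This contradicts Lemma 3.3. The sum is $O(\sqrt D)$, which proves the bound on $k$. Lemma 2.2 gives completeness. ∎

## B. Details from Section 4

### B.1 Low Dimensions: Proofs of Theorem 4.1 and Proposition 4.2

Call a state ***critical*** if $k=D-1\ge3$. By Lemma 3.3, a critical state is stuck. If $D\ge5$, pinning any live point projects along its vector and gives another critical state.

*Proof of Proposition 4.2.* By Lemma 3.3, the state built in Appendix A.1 has dimension $d$, so it is critical. Multiplicities are constant on fibers, so Lemma 3.4(a) makes the covariance of $X$ scalar. The same holds for $Y$ by symmetry. ∎

For Theorem 4.1, it suffices to exclude critical states of dimension six. We work upward from dimension four.

**Lemma B.1.** *In a critical state of dimension four, every live fiber has at least eight points.*

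*Proof.* Let the fiber $N$ have $n$ points. By Lemma 3.4, $n\ge5$, and a multiple $Q$ of its Gram matrix is a projection of rank four. Moreover, each visible matrix $M$ on $N$ satisfies $QM=\beta Q$ for some $\beta$. With $J$ the all-ones matrix, $H=I-J/n-Q$ is a visible projection of rank $n-5$ with constant diagonal.

If $n=5$, then $N$ is a regular simplex. The columns of $M-\beta I$ lie in $\ker Q$, so they are constant. Hence distinct pairs have a single type. For live $z$, a smallest level set of $\langle p(z),\cdot\rangle$ on $N$ has at most two points. Their sum is a nonzero multiple of $p(z)$, contradicting Lemma 3.5.

If $n=6$, then $H=hh^T$, where $h$ has three entries $1/\sqrt6$ and three entries $-1/\sqrt6$. So $N$ consists of two centered equilateral triangles in orthogonal planes. The columns of $M-\beta I$ are constant on each triangle. Hence distinct pairs have two types, within a triangle and across triangles, and the same holds in $Y$.

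For live $z$, take a level set of $\langle p(z),\cdot\rangle$ whose value has largest modulus. It meets each triangle at most once, because the values on a triangle sum to zero. Its sum is a nonzero multiple of $p(z)$, again contradicting Lemma 3.5.

If $n=7$, then $H$ is the Gram matrix of seven vectors of equal length spanning a plane. They are distinct, since coincidence is a visible equivalence relation and $7$ is prime. Their nearest-neighbor graph is visible, hence regular, of degree one or two. As $7$ is odd, the degree is two and they form a regular heptagon. The adjacency matrix $M$ of this 7-cycle has no eigenvalue of multiplicity four, contradicting $QM=\beta Q$. ∎

A fiber contains the antipode of all of its points or of none. In the first case we call it *antipodal*.

**Lemma B.2.** *Let $F$ be a live fiber in a critical state of dimension five, scaled to unit vectors.*

*(a) If $F$ is not antipodal, then $|F|\ge17$.*

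*(b) If $F$ is antipodal and all its inner products $c\ne\pm1$ satisfy $|c|\le1/3$, then $|F|=20$ and all these inner products are $\pm1/3$.*

*Proof.* Pin a live point $z$ and apply Lemma B.1. This gives:

$(*)$ If $y\in F$ is not parallel to $z$, at least eight points of $F$ have the same type relative to $z$ as $y$ does.

(a) If $|F|\le16$, then $(*)$ allows only one inner product between distinct points. So $F$ is a simplex with six points, contradicting $(*)$.

(b) Suppose first that $F=\{\pm e_1,\dots,\pm e_5\}$. By $(*)$, orthogonal pairs have one type. Also every live $z$ lies on an axis, since at most five points of $F$ share a positive inner product with $z$. This contradicts Lemma 3.5.

So some inner product $c\in(0,1)$ occurs, and $(*)$ shows that $F$ spans $h\ge9$ lines. By Lemma 3.4(a),
$$h/5\le1+(h-1)/9.$$
Thus $h\le10$, with equality only if all $|c|$ equal $1/3$.

If $h=9$, then $(*)$ makes all $|c|$ equal, and $1+8c^2=9/5$ gives $c^2=1/10$. Let $\Gamma$ be the Gram matrix of one vector from each line. The integer matrix $\sqrt{10}(\Gamma-I)$ has only the eigenvalues $-\sqrt{10}$ and $4\sqrt{10}/5$. This is impossible, because the conjugate $\sqrt{10}$ is missing. ∎

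*Proof of Theorem 4.1.* Suppose a critical state has dimension six. Take a live fiber $C$, identify its points with unit vectors, and let $\lambda\in(-1,1)$ be their largest inner product between distinct points.

After pinning $x\in C$, the points of $C$ with inner product $\lambda$ with $x$ form a union of live fibers. Call each such fiber a *link* at $x$, and scale it to the unit vectors $(y-\lambda x)/\sqrt{1-\lambda^2}$. Put $\rho=\max(0,\lambda/(1+\lambda))$. We claim that every inner product $c\ne\pm1$ in a link satisfies
$$2\rho-1\le c\le\rho.\tag{4}$$

Let $y,y'$ realize $c$, so that $\langle y,y'\rangle=\lambda^2+(1-\lambda^2)c$. The upper bound follows from $\langle y,y'\rangle\le\lambda$. The lower bound is trivial unless $\lambda>0$, so assume this.

The vectors $x,y,y'$ are independent. In the original state, pin $y$ and then $y'$. The point $x$ stays live, and its fiber $Z$ has at least eight points by Lemma B.1. Among eight vectors in $\mathbb R^4$, two have a nonnegative inner product. All points of $Z$ have the same projection onto $\operatorname{span}(y,y')$, so
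$$\lambda\ge\|\Pi_{\operatorname{span}(y,y')}x\|^2=\frac{2\lambda^2}{1+\langle y,y'\rangle}.$$
This rearranges to $c\ge(\lambda-1)/(1+\lambda)=2\rho-1$, proving (4).

Suppose a link $F$ is not antipodal. Sum $(c-\rho)(c+1-2\rho)$ over the inner products of one of its points with all of $F$. By Lemma 3.4 and (4),
$$|F|\big(\tfrac15-\rho+2\rho^2\big)\le2(1-\rho)^2=16\big(\tfrac15-\rho+2\rho^2\big)-30\big(\rho-\tfrac15\big)^2 .$$
Since $\tfrac15-\rho+2\rho^2>0$, we get $|F|\le16$, contradicting Lemma B.2(a).

So every link is antipodal, and (4) gives $|c|\le\min(\rho,1-2\rho)\le1/3$. By Lemma B.2(b), every link has twenty points and inner products $\pm1/3$. Hence $\rho=1/3$ and $\lambda=1/2$.

Choose $y,y'$ in a link at $x$ with $c=-1/3$. Then $y\perp y'$. The set $Z$ above lies in a link $F'$ at $y$. Each of its points, as a unit vector of $F'$, has inner product $1/\sqrt3$ with $y'$. Counting these points and their antipodes gives
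$$\sum_{v\in F'}\langle v,y'\rangle^2\ge\frac{16}3 .$$
By Lemma 3.4(a), this sum equals $20/5=4$, a contradiction.

There is therefore no critical state of dimension six or more. With Lemmas 3.3 and 2.2, this proves the theorem. ∎

### B.2 Low Rank: Proof of Corollary 4.3

Let $\psi$ and $\psi'$ be symmetric matrices with node features that $\ell$-WL does not distinguish, where $\ell\ge2$ and $\psi$ has rank $r$. Their powers have equal traces, so their spectra agree. Choose a function $h$ with $h(0)=0$ that sends the distinct nonzero eigenvalues to distinct positive numbers.

By interpolation, $h(\psi)$ and $h(\psi')$ are corresponding visible matrices. They are Gram matrices of rank $r$. A single polynomial recovers $\psi$ from $h(\psi)$ and $\psi'$ from $h(\psi')$, so any congruence of the two clouds carries $\psi$ to $\psi'$.

If there is no such congruence, merging repeated points as in Appendix A.1 gives a state with $\ell+1$ pebbles and dimension $r$. Theorems 3.6 and 4.1 exclude this for the stated values of $\ell$. ∎
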